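\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\xic}{\xi^{\mathrm{critic}}_{\mathrm{approx}}}
\allowdisplaybreaks

\title{A Short Finite-Time Analysis of Decentralized\\
Actor-Critic Learning with Local Reward Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devices in a random access (RA) network can learn when to transmit while
exchanging nothing but scalar rewards. Oh, Zhang, Hairi, Velasquez and Liu
proposed an actor-critic (AC) algorithm of this kind and stated finite-time
bounds for its critic and its actor. We give short, self-contained proofs of
both. For the critic, one constant coordinate turns each device's update into
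a linear system, and the drift estimate becomes the expansion of a product of
three matrices. No existing convergence theorem is used, and the resulting
bound is stronger, since its consensus term does not grow with time. For the
actor, the Cauchy--Schwarz inequality gives the stated bound at every policy
parameter. This also shows that the actor bound does not by itself certify
convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{1) Background and Motivations:}
In an RA network, many devices contend for one channel with no scheduler.
Multi-agent reinforcement learning (MARL) suits this setting, but central
training and the exchange of model weights both consume scarce bandwidth.
Oh et al.~\cite{Oh25} avoid both. Their devices run $G$ rounds of average
consensus on the latest rewards, and then update private actors and critics.
Two theorems support the design. Theorem~1 of~\cite{Oh25} bounds the
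mean-square error of each temporal-difference (TD) critic, and Theorem~2 bounds
the mean-square policy gradient.

\smallskip\noindent
\textbf{2) The Existing Proofs and Limitations:}
The critic argument of~\cite{Oh25} compares each critic with the network
average, and treats that average by the analysis of Srikant and
Ying~\cite{SY19}. The first step produces a term that grows exponentially in
time. The second requires comparing iterates that are one mixing time apart.
The actor argument uses the descent lemma and bounds several error components
separately. We describe these arguments from the sketches in~\cite{Oh25}; the
details are deferred there to a technical report that we have not seen.

\smallskip\noindent
\textbf{3) Our Approach and Contributions:}
Under a fixed policy the critics do not interact. Each one runs ordinary TD
learning on a slightly wrong reward, so we analyze one device at a time.
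\begin{itemize}
\item We prove the critic theorem from a single one-step inequality. It needs
no averaged iterate, no look-back over a mixing time, and no preliminary proof
that the iterates stay bounded.
\item The same inequality gives a consensus term that is uniform in time and
removes the mixing-time factor from the noise term. Devices may have different
features and initial weights.
\item We prove the actor theorem, with its printed numerical constants, from a
pointwise bound on the gradient. Neither the descent lemma nor the critic
theorem is needed.
\end{itemize}
Section~\ref{sec:related} credits earlier techniques, and
Section~\ref{sec:system} fixes the model. Section~\ref{sec:analysis} contains
the proofs. Section~\ref{sec:discussion} examines the hypotheses, and
Section~\ref{sec:conclusion} sums up.

\section{Related Work}\label{sec:related}

\textbf{1) Mixing-Time Analyses of TD Learning:}
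Tsitsiklis and Van Roy~\cite{TVR97} proved that linear TD learning converges,
and Lemma~\ref{lem:td} below is their observation. Finite-time bounds for
Markovian samples are due to Bhandari et al.~\cite{BRS18} with a projection
step, and to Srikant and Ying~\cite{SY19} without one. The simplest complete
proof that we know for the unprojected algorithm is Mitra's~\cite{Mitra24}. It
bounds the first $\tau$ iterates, bounds the displacement over $\tau$ steps,
splits the Markovian error into four terms, proves boundedness by induction,
and then returns to the recursion. Here $\tau$ is a mixing time. Our proof has
none of these steps, and it also covers the consensus error.

\smallskip\noindent
\textbf{2) Poisson-Equation Analyses:}
Correcting a Lyapunov function by the solution of a Poisson equation is a
classical idea~\cite{BMP90,KY03}, and we borrow it. The closest finite-time
work is by Haque and Maguluri~\cite{HM24}. Their general theorem for nonlinear
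stochastic approximation already removes the logarithmic factor. Our
simplification comes from combining this idea with another standard device,
which writes an affine map as a linear map in one more dimension. The
corrector is then a bounded matrix that does not depend on the iterate. One
matrix expansion handles both the additive and the multiplicative noise.

\smallskip\noindent
\textbf{3) Actor-Critic Analyses:}
Zhang et al.~\cite{Zhang18} studied decentralized AC learning with consensus on
the critic weights. The actor bound of~\cite{Oh25} has the form of the
mini-batch bound of Xu et al.~\cite{Xu20} with batch size one. We take the
definition of the approximation error from~\cite{Xu20}, as~\cite{Oh25} does not
give one. A later paper~\cite{Oh26} treats reward consensus with nonlinear
critics, which we do not consider.

\section{System Model and Problem Formulation}\label{sec:system}

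There are $N\ge2$ devices on a connected graph, with a nonnegative consensus
matrix $\bL=(\ell_{ij})$. The Markov state $s_t$ includes any history buffers,
and a device's policy and features may depend on only a part of it. Given
$s_t$, the devices independently draw actions
$a_{i,t}\sim\pi_{\theta_i}(\cdot\,|s_t)$ from finite sets, and the state moves
to $s_{t+1}$. Write $z_t=(s_t,a_t,s_{t+1})$, and let $z=(s,a,s')$ denote a
generic transition.

Device $i$ earns $R_i(z_t)$. With $R=(R_1,\dots,R_N)^\top$, the average reward
and its estimate at device $i$ after $G$ consensus rounds are
\[
\bar R(z)=\frac1N\sum_{j=1}^N R_j(z),\qquad
\tilde R_i(z)=\big(\bL^G R(z)\big)_i .
\]
The critic of device $i$ is $\phi_i(s)^\top w_i$, and its score is
$\psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i|s)$. For a discount factor
$\gamma\in[0,1)$, its TD error is
\[
\delta_i(w,z)=\tilde R_i(z)+\big(\gamma\phi_i(s')-\phi_i(s)\big)^\top w .
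\]
Starting from deterministic weights, Algorithm~1 of~\cite{Oh25} performs the
updates\footnote{Line~25 of that algorithm is printed with a minus sign, which
we treat as a misprint. With that sign, one state, $\phi_i=1$ and zero rewards,
the critic would be $(1+(1-\gamma)\beta)^t w_i^{(0)}$, which diverges for every
$\beta>0$ unless $w_i^{(0)}=0$.}
\begin{align}
w_i^{(t+1)}&=w_i^{(t)}+\beta\,\delta_i(w_i^{(t)},z_t)\,\phi_i(s_t),
\label{eq:td}\\
\theta_i^{(t+1)}&=\theta_i^{(t)}
+\alpha\,\delta_i(w_i^{(t+1)},z_t)\,\psi_i(s_t,a_t).\label{eq:ac}
\end{align}

Let $V_\theta(s)=\E[\sum_{t\ge0}\gamma^t\bar R(z_t)\,|\,s_0=s]$ and
$J(\theta)=\E V_\theta(s_0)$. Stack the scores into a vector $\psi$, and put
\begin{equation}\label{eq:g}
g(\theta)=\E_{s\sim d_\theta}
\Big[\psi(s,a)\big(\bar R(z)+\gamma V_\theta(s')-V_\theta(s)\big)\Big].
\end{equation}
Equation~(5) of~\cite{Oh25} writes $\nabla J$ for this vector and does not name
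the state law $d_\theta$. We allow both usual choices: the stationary law, and
the discounted law $(1-\gamma)\sum_t\gamma^t\Pr(s_t\in\cdot)$. If $P_\theta$
is the state transition kernel, both satisfy
\begin{equation}\label{eq:flow}
\gamma\,d_\theta P_\theta\le d_\theta .
\end{equation}
For the discounted law, the policy gradient theorem~\cite{Sutton00} states that
the exact gradient is $\nabla J=g/(1-\gamma)$. We prove the actor bound for
both meanings of $\nabla J$.

\section{The Proposed Finite-Time Analysis}\label{sec:analysis}

\subsection{TD Learning and Consensus: A Primer}

Unmarked norms are Euclidean or the induced operator norms.
Assumptions~\ref{as:r}--\ref{as:L} are those of~\cite{Oh25}.

\begin{assumption}[Bounded Reward]\label{as:r}
$|R_i(z)|\le\rmax$ for all $i$ and $z$, where $\rmax>0$.
\end{assumption}

\begin{assumption}[Mixing Time]\label{as:mix}
Under a fixed policy and from any initial state, the law of $(s_t,a_t)$ is
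within total variation distance $\kappa\rho^t$ of a stationary law $\zeta$,
where $\rho\in(0,1)$.
\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
$J$ is $L_J$-Lipschitz.
\end{assumption}

\begin{assumption}[Consensus Matrix]\label{as:L}
$\bL$ is doubly stochastic, and its entries are at least $\nu>0$ on the
diagonal and on the edges of the graph.
\end{assumption}

The next assumption, like connectivity of the graph, is left implicit
in~\cite{Oh25}. The norm bounds fix the scale of the explicit constants. The
rank condition makes the TD fixed point unique, and the analysis
of~\cite{SY19} on which~\cite{Oh25} relies also requires it.

\begin{assumption}[Features and Scores]\label{as:phi}
$\|\phi_i\|\le1$ and $\|\psi_i\|\le1$. For each policy there is
$\lambda\in(0,1]$ with $\E_\zeta[\phi_i\phi_i^\top]\succeq\lambda I$ for all
$i$.
\end{assumption}

Let $\E_\zeta$ average over a stationary transition, and set
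$\mu=(1-\gamma)\lambda\le1$. The TD fixed point $w_i^*=w_i^*(\theta)$ for the
\emph{exact} average reward is defined by
\[
A_iw_i^*=\E_\zeta[\bar R(z)\phi_i(s)],\qquad
A_i=\E_\zeta\big[\phi_i(s)(\phi_i(s)-\gamma\phi_i(s'))^\top\big].
\]
The approximation error is
$\xic=\sup_{\theta,i}\E_{s\sim d_\theta}
[(V_\theta(s)-\phi_i(s)^\top w_i^*(\theta))^2]$.

\begin{lemma}[TD Fixed Point]\label{lem:td}
$x^\top A_ix\ge\mu\|x\|^2$ for all $x$. Hence $w_i^*$ exists, is unique, and
satisfies $\|w_i^*\|\le\rmax/\mu$.
\end{lemma}

\begin{proof}
Let $f=\phi_i^\top x$. In stationarity $s$ and $s'$ have the same law, so
Cauchy--Schwarz gives
$x^\top A_ix=\E_\zeta[f(s)^2]-\gamma\E_\zeta[f(s)f(s')]
\ge(1-\gamma)\E_\zeta[f(s)^2]\ge\mu\|x\|^2$. Thus $\|A_i^{-1}\|\le1/\mu$.
\end{proof}

\begin{lemma}[Consensus Error]\label{lem:cons}
The error $\Delta=\sup_{i,z}|\tilde R_i(z)-\bar R(z)|$ satisfies
\[
\Delta\le\rmax\min\big\{2,\ \nu^{-(N-1)}(1-\nu^{N-1})^G\big\}.
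\]
\end{lemma}

\begin{proof}
This is Doeblin's argument. Put $p=\nu^{N-1}$. Every entry of $\bL^{N-1}$ is at
least $p$, so $\bL^{N-1}-p\mathbf 1\mathbf 1^\top$ is nonnegative, with row sums
$0\le1-Np\le(1-p)^{N-1}$. Hence
$\|\bL^{N-1}v\|_\infty\le(1-p)^{N-1}\|v\|_\infty$ whenever $\mathbf 1^\top v=0$.
Also, $\bL$ preserves this constraint and does not increase
$\|\cdot\|_\infty$. Take $v=R(z)-\bar R(z)\mathbf 1$, and let $k\le N-2$ be the
remainder of $G$ modulo $N-1$. Then $\Delta\le2\rmax(1-p)^{G-k}$, and
$(1-p)^k\ge1-(N-2)p\ge2p$.
\end{proof}

\subsection{Theoretical Performance Analysis of the Critic}

We use the constants
\[
B=\frac{3\rmax}{\mu},\qquad K=\frac{6\kappa}{1-\rho},\qquad
C=9+13K,\qquad \beta_0=\frac{\mu}{2C}\le\frac1{18}.
\]

\begin{theorem}[Finite-Time Critic Bound]\label{thm:critic}
Fix a policy and a device $i$, and put $n_0=\|w_i^{(0)}-w_i^*\|^2+B^2$. For
$0<\beta\le\beta_0$ and all $t,G\ge0$,
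\begin{equation}\label{eq:new}
\E\|w_i^{(t)}-w_i^*\|^2\le
3n_0\Big(1-\frac{\mu\beta}3\Big)^t+\frac{10CB^2}{\mu}\,\beta
+\frac{6\Delta^2}{\mu^2}.
\end{equation}
In particular, the bound of \cite[Theorem~1]{Oh25} holds: for any
$\tau(\beta)\ge1$,
\begin{equation}\label{eq:old}
\E\|w_i^{(t)}-w_i^*\|^2\le
2\Big(\frac{c_1}{c_3}\Big)^2e^{-2c_2G+2c_4t}
+2c_5(1-c_6\beta)^{t-\tau(\beta)}+2c_7\tau(\beta)\beta .
\end{equation}
Here $c_1=2\beta N\rmax(1+\nu^{-(N-1)})$, $c_2=-\ln(1-\nu^{N-1})$,
$c_3=(1+\gamma)\beta$ and $c_4=\ln(1+c_3)$, while $c_5,c_6,c_7>0$ do not depend
on $\beta$, $t$ or $G$.
\end{theorem}

\begin{proof}
We drop the index $i$.

\smallskip\noindent\emph{Step 1: A linear system.}
Let $x_t=w^{(t)}-w^*$, and append the constant $B$ to form the column vector
$y_t=(x_t,B)$. Then \eqref{eq:td} reads $y_{t+1}=(I+\beta M_t)y_t$, where
$M_t=M(z_t)$ and
\[
M(z)=\begin{pmatrix}\phi(s)\\0\end{pmatrix}
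\begin{pmatrix}\gamma\phi(s')-\phi(s)\\ \delta(w^*,z)/B\end{pmatrix}^{\!\top}.
\]
Since $|\delta(w^*,z)|\le\rmax+2\|w^*\|\le B$, we have $\|M(z)\|\le3$. Put
$\bar M=\E_\zeta M$ and $S=B^2+\Delta^2/\mu^2$. By the definition of $w^*$, the
vector $e=\E_\zeta[\delta(w^*,z)\phi(s)]$ equals
$\E_\zeta[(\tilde R-\bar R)\phi(s)]$, so $\|e\|\le\Delta$. For $y=(x,B)$,
Lemma~\ref{lem:td} and $2\Delta\|x\|\le\mu\|x\|^2+\Delta^2/\mu$ give
\begin{equation}\label{eq:mean}
2y^\top\bar My=-2x^\top Ax+2x^\top e
\le-\mu\|x\|^2+\Delta^2/\mu=\mu\big(S-\|y\|^2\big).
\end{equation}

\smallskip\noindent\emph{Step 2: A corrected norm.}
Define $H(s)=\sum_{k\ge0}\big(\E[M_k\,|\,s_0=s]-\bar M\big)$. By
Assumption~\ref{as:mix}, the $k$th term has norm at most $6\kappa\rho^k$, so
$\|H(s)\|\le K$. Splitting off the term $k=0$ and using the Markov property
gives
\begin{equation}\label{eq:poisson}
\E\big[M_t+H(s_{t+1})\,\big|\,\mathcal F_t\big]=\bar M+H(s_t),
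\end{equation}
where the history $\mathcal F_t=\sigma(s_0,a_0,\dots,a_{t-1},s_t)$ determines
$y_t$. Set
\[
n_t=\E\|y_t\|^2,\qquad
W_t=\E\big[y_t^\top(I+2\beta H(s_t))y_t\big],\qquad
\eta=\frac{C\beta}{\mu}\le\frac12 .
\]
As $2\beta K\le\eta$, we have
\begin{equation}\label{eq:equiv}
(1-\eta)n_t\le W_t\le(1+\eta)n_t .
\end{equation}

\smallskip\noindent\emph{Step 3: One step of the recursion.}
Multiplying out,
\[
(I+\beta M_t)^\top\big(I+2\beta H(s_{t+1})\big)(I+\beta M_t)
=I+\beta\big(M_t+M_t^\top+2H(s_{t+1})\big)+D_t,
\]
where $\|D_t\|\le(9+12K+18K\beta)\beta^2\le C\beta^2=\beta\mu\eta$. Evaluate
this quadratic form at $y_t$ and take expectations. Using \eqref{eq:poisson},
\eqref{eq:mean} and \eqref{eq:equiv} in turn,
\begin{align*}
W_{t+1}&\le W_t+2\beta\,\E[y_t^\top\bar My_t]+\beta\mu\eta\,n_t\\
&\le W_t-\beta\mu(1-\eta)n_t+\beta\mu S
\le\Big(1-\beta\mu\,\frac{1-\eta}{1+\eta}\Big)W_t+\beta\mu S .
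\end{align*}
The last factor in parentheses lies between $0$ and $q=1-\mu\beta/3$. Iterating
and applying \eqref{eq:equiv} again yields
\[
n_t\le3q^tn_0+\frac{1+\eta}{(1-\eta)^2}\,S\le3q^tn_0+(1+10\eta)S,
\]
because $(1+10\eta)(1-\eta)^2-(1+\eta)=\eta(1-2\eta)(7-5\eta)\ge0$. Since
$n_t=\E\|x_t\|^2+B^2$ and $1+10\eta\le6$, subtracting $B^2$ proves
\eqref{eq:new}.

\smallskip\noindent\emph{Step 4: The original form.}
The inequality of arithmetic and geometric means gives
$6/\mu^2\le2q^{-t}+9q^t/(2\mu^4)$. Together with $\Delta\le2\rmax$, this gives
\[
6\Delta^2/\mu^2\le2\Delta^2q^{-t}+2(B/\mu)^2q^t .
\]
Now $q^{-1}\le1+\beta\le e^{c_4}$, and $\Delta\le(c_1/c_3)e^{-c_2G}$ by
Lemma~\ref{lem:cons}. Since $q^t\le q^{t-\tau(\beta)}$ and $\tau(\beta)\ge1$,
\eqref{eq:new} implies \eqref{eq:old} with $c_5=3n_0/2+(B/\mu)^2$, $c_6=\mu/3$
and $c_7=5CB^2/\mu$.
\end{proof}

To reach mean-square error $\epsilon$ in \eqref{eq:new}, it suffices to take
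$\beta$ of order $\epsilon$, $G$ of order $\log\epsilon^{-1}$, and $t$ of order
$\epsilon^{-1}\log\epsilon^{-1}$. The same $G$ then works at all later times,
whereas \eqref{eq:old} needs $G$ to grow linearly with $\beta t$.

\subsection{Theoretical Performance Analysis of the Actor}

\begin{theorem}[Finite-Time Actor Bound]\label{thm:actor}
For every $\theta$ and $i$,
\begin{equation}\label{eq:point}
\|g(\theta)\|\le\min\Big\{\frac{\rmax}{1-\gamma},\
\rmax+\gamma\|w_i^*(\theta)\|+\sqrt{\xic}\Big\}.
\end{equation}
In particular, the bound of \cite[Theorem~2]{Oh25} holds. That is, run
\eqref{eq:td}--\eqref{eq:ac} with $\alpha=1/(4L_J)$, and draw $\hat T$
uniformly from $\{1,\dots,T\}$. Then, for a constant $R_w$ independent of $T$,
\begin{align}
\E\|\nabla J(\theta^{(\hat T)})\|^2\le{}&
\frac{16L_J\rmax}{T(1-\gamma)}
+\frac{18N(1+\gamma)^2}{T}\sum_{t=1}^T\|w_i^{(t)}-w_i^*(\theta^{(t)})\|^2
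\nonumber\\
&+72N^3\rmax^2\Big((1+\nu^{-(N-1)})(1-\nu^{N-1})^G\Big)^2\nonumber\\
&+18(1+\gamma)^2\xic+72N\big(\rmax+(1+\gamma)R_w\big)^2,\label{eq:actor}
\end{align}
with or without an expectation on the sum. The constant can be chosen as
follows.
\begin{itemize}
\item[(a)] If $\nabla J$ means $g$, as in \cite[Eq.~(5)]{Oh25}, then $R_w$ can
be $\rmax/(1-\gamma)$, or any upper bound on $\sup_\theta\|w_i^*(\theta)\|$.
\item[(b)] If $\nabla J$ is the exact gradient, then $R_w$ can be
$\rmax/(1-\gamma)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Draw $z$ as in \eqref{eq:g}. Take a unit vector $v=(v_1,\dots,v_N)$ and put
$X=\sum_jv_j^\top\psi_j$. Given $s$, the summands are independent. They have
mean zero, because $\sum_{a_j}\nabla\pi_{\theta_j}(a_j|s)=0$. Hence
$\E[X|s]=0$ and $\E X^2\le\sum_j\|v_j\|^2=1$. By Cauchy--Schwarz,
\[
v^\top g(\theta)=\E\big[X\big(\bar R(z)+\gamma V_\theta(s')\big)\big]
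\le\rmax+\gamma\|V_\theta(s')\|_{L^2}.
\]
The first bound in \eqref{eq:point} follows from
$|V_\theta|\le\rmax/(1-\gamma)$. For the second, write
$V_\theta=\phi_i^\top w_i^*+f$. Then $|\phi_i^\top w_i^*|\le\|w_i^*\|$, and
\eqref{eq:flow} gives $\gamma^2\E f(s')^2\le\E f(s)^2\le\xic$.

If $R_w$ bounds the fixed points in case~(a), then
$\|\nabla J\|^2\le2(\rmax+\gamma R_w)^2+2\xic$ everywhere. For the other two
choices, $\|\nabla J\|\le R_w$ everywhere. Thus the last line of
\eqref{eq:actor} already bounds $\|\nabla J(\theta)\|^2$ for every $\theta$.
The remaining terms are nonnegative.
\end{proof}

The proof never uses the update \eqref{eq:ac}. Inequality \eqref{eq:actor}
therefore holds for any sequence of policies, including a constant one. Its
last line does not decrease with $T$, and the neighborhood of stationarity that
it describes contains every parameter. This is a property of the inequality
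in~\cite{Oh25}, and we make no claim that the actor converges.

\section{Examples and Discussion}\label{sec:discussion}

The proofs above do not depend on this section, which checks that our reading
of the two statements does not weaken them.

\subsection{The Critic Step Size}

No range for $\beta$ is printed in~\cite{Oh25}, although the result
of~\cite{SY19} used there requires a small step. Convergence needs some
restriction: with one state, $\phi_i=1$ and zero rewards, the critic is
$(1-(1-\gamma)\beta)^tw_i^{(0)}$, which diverges for $\beta>2/(1-\gamma)$ unless
$w_i^{(0)}=0$.

The wording of~\cite{Oh25} asks only that $c_5,c_6,c_7$ be independent of
$\beta$. If $c_7$ is allowed to depend on $G$, then \eqref{eq:old} extends to
all $\beta\le1$. Indeed, let $\beta_0<\beta\le1$. Then
$\|I-\beta\phi\phi^\top\|\le1$, so
$\|x_{t+1}\|\le(1+\gamma\beta)\|x_t\|+B$, and
\[
\|x_t\|\le(1+\gamma\beta)^t(\|x_0\|+tB)
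\le e^{c_4t}(1-\beta_0/3)^t(\|x_0\|+tB).
\]
The positive number $(c_1/c_3)e^{-c_2G}$ does not depend on $\beta$. So the
first term of \eqref{eq:old} exceeds $\|x_t\|^2$ after a time that does not
depend on $\beta$. Before that time $\|x_t\|$ is bounded uniformly in $\beta$,
and a larger $c_7$ covers it.

\subsection{The Constant $R_w$}

In case~(b) of Theorem~\ref{thm:actor}, a bound on the fixed points cannot in
general serve as $R_w$. Take two states and start in state~$0$. Whatever the
actions, the chain stays there with probability $\gamma$, and otherwise enters
the absorbing state~$1$. All devices earn $2a_1-1$ in state~$0$, where
$a_1\in\{0,1\}$ is the action of device~$1$, and they earn nothing in
state~$1$. Let $\phi_i(s)=s$, let all weights start at zero, and let
\[
\pi_{\theta_i}(1|s)=\frac12+\frac{1-\gamma}{4}\sin\frac{\theta_i}{1-\gamma},
\qquad\text{so that}\qquad
J(\theta)=\frac{\sin(\theta_1/(1-\gamma))}{2(1+\gamma)} .
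\]
All assumptions hold with $\rmax=1$, and $w_i^{(t)}=w_i^*=0$ throughout. With
$R_w=0$, the right side of \eqref{eq:actor} is below $5+72N$ once $T$ and $G$
are large.

The actor moves only before absorption, by at most $\alpha$ per step. Choose
the Lipschitz bound $L_J$ so large, and hence $\alpha$ so small, that
$\E\cos^2(\theta_1^{(t)}/(1-\gamma))\ge1/2$ for all $t$. For the exact
gradient, the left side of \eqref{eq:actor} is then at least
$1/(8(1-\gamma^2)^2)$ for all $T$ and $G$. This exceeds $5+72N$ when $\gamma$
is close to~$1$.

\section{Conclusion}\label{sec:conclusion}

We gave short proofs of both finite-time bounds of Oh et al.\ for AC learning
with reward consensus. The critic bound follows from one matrix expansion in a
corrected norm, and it holds with a consensus term that is uniform in time. The
actor bound follows from Cauchy--Schwarz and holds at every policy. A guarantee
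that the actor approaches a stationary point would need a different inequality.

\end{document}
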